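\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\brho}{\bar\rho}
\newcommand{\bM}{\bar M}

\title{The cost of an unknown detector in quantum state tomography\\ and classical shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous tomography recovers a quantum state through a detector that has never been calibrated. We study how many shots the recovery of the state takes when the detector is an arbitrary unknown channel followed by readout of $n$ qubits, with $d=2^n$. Each shot applies an exact unitary to one copy of the state, without ancillas. The only promise on the detector is a lower bound $\eta$ on its efficiency. For $\eta$ below an absolute constant, the worst-case cost of learning a pure state to trace distance $\epsilon\le n^{-2}$ is $\Theta(\eta^{-1}(d^{3/2}/\epsilon+d/\epsilon^2))$, compared with $O(d/(\eta\epsilon^2))$ for a known detector. For the same detectors, classical shadows of pure states cost $\Theta(d/(\eta\epsilon))$ instead of $O(1/(\eta\epsilon^2))$, for observables of unit Hilbert--Schmidt norm and $d^{-1/2}\le\epsilon\le1/10$. Shadows need $\Omega(d/n^2)$ shots even if the noise is promised to be a stochastic matrix of efficiency at least $1/(10n)$. For mixed states, which are identifiable only up to a gauge, we prove an upper bound that is optimal up to $\mathrm{poly}(n)$ factors for weak detectors and highly mixed states. The protocols are nonadaptive and use pairs of shots that return the same outcome. The lower bounds hold for adaptive protocols.
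\end{abstract}

\section{Introduction}

Progress in quantum hardware depends on finding out which states a device actually prepares. With trusted measurements, the cost of this task is well understood. A pure state in dimension $d$ can be learned to trace distance $\epsilon$ from $\Theta(d/\epsilon^2)$ single-copy measurements, and a general state from $\Theta(d^3/\epsilon^2)$ \cite{GKKT,CHLLS,NZ,KLMR}. Classical shadows predict the fidelity with a pure target, named after the experiment, from $O(1/\epsilon^2)$ measurements \cite{HKP}.

State preparation and measurement (SPAM) errors undermine the premise of these results, since a detector is calibrated with states that were themselves checked with a detector. Approaches to this difficulty include data-pattern tomography \cite{RMH}, self-calibrating and joint tomography \cite{Bra,Keith}, gate set tomography \cite{GST}, and blind tomography with a sparse linear calibration model \cite{Roth}. Noise-robust shadows rely on a trusted calibration state \cite{CYZF} or on a known noise channel \cite{KG}.

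Our starting point is the framework of Jayakumar, Chessa, Coffrin, Lokhov, Vuffray and Misra \cite{J}, in which only the unitary gates are trusted. They prove that an unknown state and an unknown stochastic readout matrix of arbitrary strength are determined up to one gauge parameter, which purity fixes. Their protocol estimates the Pauli coefficients of the state, up to gauge, from a number of shots that scales as $8^n$. They close with two directions: a version of classical shadows for this setting, and the replacement of the stochastic matrix by a general quantum channel. Xiao et al.\ \cite{Xiao} later treated general detectors and proved that the mean squared error of their estimator decays as $1/N$ in the number $N$ of shots. We know of no earlier work that determines how much a missing calibration costs as the system grows.

We answer this question for pure states, in both directions proposed in Ref.~\cite{J}. First, an unknown detector with $K\le d$ outcomes multiplies the worst-case cost of constant-accuracy tomography by $\sqrt K$, up to $\mathrm{poly}(n)$ factors and in the range of efficiencies stated in Theorem~\ref{thm:pure}. For an unknown channel before readout, the exponent of $d$ rises from $1$ to $3/2$. Second, calibration-free shadows need exponentially many shots, already in the noise model of Ref.~\cite{J}. Third, for stochastic noise of inverse-polynomial efficiency, the overhead in tomography is only $\mathrm{poly}(n)$. Table~\ref{tab} summarizes these results. We also treat mixed states up to gauge, where our bounds match only for weak detectors and highly mixed states.

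\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & known detector & unknown stochastic matrix & unknown channel\\
\hline
classical shadows & $1$ & $d$ & $d$\\
state tomography & $d$ & $d$ & $d^{3/2}$\\
\hline
\end{tabular}
\caption{Worst-case number of shots for pure states, up to $\mathrm{poly}(n)$ factors, at accuracy $1/10$ and efficiency at least $1/(10n)$. The last two columns are the contribution of this paper.}
\label{tab}
\end{table}

The rest of the paper is organized in the following way.
\begin{itemize}
\item Sec.~\ref{sec:problem} defines the model, the efficiency of a detector, and the estimation tasks.
\item Sec.~\ref{sec:alg} gives the algorithm and states the upper and lower bounds.
\item Sec.~\ref{sec:prior} identifies two cases in which the factor $\sqrt K$ disappears.
\item Sec.~\ref{sec:disc} discusses the limits of the results. The proofs are in the appendices.
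\end{itemize}

\section{Problem, setting, and notation}\label{sec:problem}

\subsection{Tomography with an unknown detector}

Let $d=2^n$, with $n$ larger than an absolute constant. The symbols $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The traceless part of an operator is $\bar X=X-\tr(X)I/d$.

A source emits copies of an unknown state $\rho$. The detector is an unknown POVM $M=(M_1,\dots,M_K)$ with $2\le K\le d$. In one \emph{shot}, the protocol chooses a unitary $U$ and observes $k$ with probability
\[
p_k(U)=\tr(M_kU\rho U^\dagger).
\]
An \emph{adaptive} protocol may choose $U$ using private randomness and all earlier outcomes. As in Ref.~\cite{J}, the unitaries are exact. There are no ancillas or reference states, and each shot uses one copy.

The POVMs with $K=d$ are exactly those given by a quantum channel followed by readout in the computational basis. We call a detector \emph{classical} if $M_k=\sum_jA_{kj}|j\rangle\langle j|$ for a stochastic matrix $A$. This is the computational-basis model of Ref.~\cite{J}.

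\subsection{Efficiency of a detector}

Put $q_k=\tr(M_k)/d$ and $b_k=\|\bM_k\|_2^2$. Omitting zero effects, we define the \emph{efficiency}
\begin{equation}
\eta(M)=\frac1{d^2}\sum_k\frac{b_k}{q_k}.
\end{equation}
Since $b_k\le\min(d^2q_k^2,dq_k)$, we have $\eta(M)\le K/d\le1$. The efficiency vanishes exactly when the outcome is independent of the input. The number $1+d\eta(M)$ is the trace of the measurement information channel, which governs lower bounds for known detectors \cite{ADLY}.

\begin{tcolorbox}[colback=gray!6]
\textbf{Running example:} Let an unknown unitary error precede a perfect readout. Then $M_k=|e_k\rangle\langle e_k|$ for an unknown orthonormal basis, $q_k=1/d$, and $\eta(M)=1-1/d$. This detector has $d^2-d$ unknown real parameters.
\end{tcolorbox}

\subsection{Identifiability and the estimation tasks}

Let $\phi(U)$ be the orthogonal map $X\mapsto UXU^\dagger$ on the real space of traceless Hermitian operators. Then $p_k(U)=q_k+\langle\bM_k,\phi(U)\brho\rangle$. For a Haar-random or uniformly random Clifford $U$, Schur orthogonality gives
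\begin{equation}\label{eq:schur}
\E\,p_k(U)=q_k,\qquad (d^2-1)\,\E\big[p_k(U)\phi(U)^T\big]=\brho\,\bM_k^T,
\end{equation}
where $\brho$ and $\bM_k$ are read as column vectors. If $\brho\ne0$ and $\eta(M)>0$, the only ambiguity is therefore the gauge $(\brho,\bM_k)\mapsto(\brho/\alpha,\alpha\bM_k)$, as found in Refs.~\cite{J,Xiao}.

For unit vectors let $\dist(x,y)=(1-|\langle x,y\rangle|^2)^{1/2}$. We consider three tasks. Each must be solved with probability at least $2/3$ on every allowed input.
\begin{itemize}
\item \emph{Pure-state tomography.} Given that $\rho=\psi\psi^\dagger$, output $\hat\psi$ with $\dist(\hat\psi,\psi)\le\epsilon$. This is the trace distance.
\item \emph{Pure-state shadows.} Given that $\rho=\psi\psi^\dagger$, estimate $\tr(O\rho)$ within $\epsilon$. The Hermitian operator $O$, with $\|O\|_2\le1$, is fixed in advance but revealed only after the last shot.
\item \emph{Tomography up to gauge.} For general $\rho$, output a traceless Hermitian unit vector $\hat x$ with $\dist(\hat x,\brho/\|\brho\|_2)\le\epsilon$.
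\end{itemize}
These tasks do not ask for $M$. Lower bounds for them apply also to protocols that must output the detector.

\section{Tomography without calibration: conditions and algorithm}\label{sec:alg}

\subsection{Conditions}

The protocol is given numbers $K$, $\eta>0$ and $s>0$, with the following promises. They are quantitative forms of Conditions 1 and 2 of Ref.~\cite{J}.

\begin{condition}\label{c1}
The detector has $K$ outcomes and $\eta(M)\ge\eta$.
\end{condition}
\begin{condition}\label{c2}
For tomography up to gauge, $\|\brho\|_2\ge s$.
\end{condition}

For comparison, suppose that $M$ is known. The three tasks can then be solved with $O(d/(\eta\epsilon^2))$, $O(1/(\eta\epsilon^2))$ and $O(d^2/(\eta s^2\epsilon^2))$ shots, respectively. This follows from the usual shadow argument, recalled at the end of Appendix~\ref{app:prior}.

\subsection{The collision algorithm}

When two shots return the same outcome, the same unknown effect has acted twice. The algorithm uses such pairs to eliminate the detector. Collisions in a common random basis are used to estimate overlaps in Refs.~\cite{Elben,ALL}, and a quadratic estimator for pure states appears in Ref.~\cite{GPS}. Here the two shots use different unitaries, and the relation between these unitaries carries the information.

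\paragraph{Step 1: Weighting the outcomes.}
Take $m_0=\lceil2K/\eta\rceil$ shots with uniformly random Pauli unitaries, so that the outcomes have law $q$. If outcome $k$ occurs $n_k$ times, set
\[
\omega_k=\frac{m_0+1}{n_k+1}.
\]
This is the flattening step used in distribution testing \cite{DK}. In the analysis we write
\[
Q=\sum_k\omega_k\bM_k^2,\qquad \kappa=\tr Q=\sum_k\omega_kb_k .
\]

\paragraph{Step 2: Forming collision matrices.}
A \emph{batch} consists of $2m$ shots. Shot $t$ has an outcome $k_t$ and a matrix $F_t$ computed from its setting. The batch produces
\begin{equation}\label{eq:R}
\hat R=\frac1{m^2}\sum_{t=1}^m\sum_{u=m+1}^{2m}\omega_{k_t}\one[k_t=k_u]\,F_tF_u^\dagger .
\end{equation}

For tomography up to gauge, each shot uses an independent uniform Clifford $U$, and $F=(d^2-1)\phi(U)^T$. By \eqref{eq:schur}, $\E\hat R=\kappa\,\brho\brho^T$.

For pure states we use correlated settings. Draw one uniform Clifford $V$ for the whole batch. For each shot, draw a uniform Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$ and one of the following four pairs $(W,z)$, each with probability $1/4$:
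\begin{equation}\label{eq:probe}
\big((I\pm iP)/\sqrt2,\ \mp2i\big),\qquad (W_\pm,\ \pm4).
\end{equation}
To define $W_\pm$ for $P\ne I$, make a Clifford change of basis so that $P=Z_1$. Then $W_\pm$ acts as the identity when $Z_1=\pm1$. Otherwise it applies a uniform Pauli string, with a uniform sign, to the other qubits. For $P=I$, let $W_+=I$ and let $W_-$ be a uniform Pauli string.

The shot applies the Clifford unitary $U=VW$, and $F=dzP$. The first two choices in \eqref{eq:probe} are the parameter-shift gates \cite{Mit}. The signed combination is an instance of the linear post-processing of Ref.~\cite{J}. We show that $\E\hat R=(\kappa/d)\brho^2$. With
\[
\cN(X)=X-\frac{\tr X}{d(d-1)}I,
\]
the mean of $\cN(\hat R)$ is then a positive multiple of $\psi\psi^\dagger$.

\paragraph{Step 3: Extracting the state.}
For tomography, run the power method, using a fresh average of batches in each round (compare Ref.~\cite{HP}). For shadows, divide the average of $\cN(\hat R)$ by an estimate of its scale, also obtained from collisions (Appendix~\ref{app:shadow}).

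\subsection{Sample complexity}

Let $\Lambda=\min(n,\sqrt{d/K})$, so that $\Lambda=1$ when $K=d$. Let $c_0>0$ be a sufficiently small absolute constant.

\begin{theorem}[Pure-state tomography]\label{thm:pure}
Assume Condition~\ref{c1} and $0<\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] A nonadaptive protocol with Clifford unitaries solves pure-state tomography with
\[
N=O\Big(\frac d\eta\Big(n^2\sqrt K+\frac{\sqrt K}\epsilon+\frac1{\epsilon^2}\Big)\Big)
\]
shots and $\mathrm{poly}(d,N)$ post-processing time.
\item[(b)] If $\eta\le c_0K/d$, every adaptive protocol needs
\[
N=\Omega\Big(\frac d\eta\Big(\frac{\sqrt{K/\Lambda}}\epsilon+\frac1{\epsilon^2}\Big)\Big).
\]
\end{enumerate}
In particular, for $K=d$, $\eta\le c_0$ and $\epsilon\le n^{-2}$, the complexity is $\Theta(\eta^{-1}(d^{3/2}/\epsilon+d/\epsilon^2))$.
\end{theorem}

Since always $\eta(M)\le K/d$, part (b) covers every efficiency up to a constant fraction of the maximum. For $K=d$, the missing calibration dominates the cost until $\epsilon$ falls to $d^{-1/2}$.

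\begin{tcolorbox}[colback=gray!6]
\textbf{Running example:} With measurements in an unknown basis, Theorem~\ref{thm:pure}(a) learns a pure state to constant accuracy from $O(n^2d^{3/2})$ shots. This is far fewer than the number of parameters of the basis.
\end{tcolorbox}

\begin{theorem}[Pure-state shadows]\label{thm:shadow}
Assume Condition~\ref{c1} and $d^{-1/2}\le\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] A nonadaptive protocol solves the shadow task with $N=O(\sqrt{Kd}/(\eta\epsilon))$ shots.
\item[(b)] If $\eta\le c_0K/d$, every adaptive protocol needs $N=\Omega(\sqrt{Kd/\Lambda}/(\eta\epsilon))$.
\item[(c)] If $K=d$ and $\eta\le1/(10n)$, every adaptive protocol needs $N=\Omega(d/n^2)$, even when the detector is promised to be classical.
\end{enumerate}
Both lower bounds hold when $O$ is restricted to rank-one projectors.
\end{theorem}

Taking medians over $O(\log\ell)$ repetitions extends part (a) to $\ell$ observables. The obstruction in (b) and (c) is statistical, since purity has already fixed the gauge.

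\begin{theorem}[Tomography up to gauge]\label{thm:mixed}
Assume Conditions~\ref{c1} and~\ref{c2} and $0<\epsilon\le1/10$.
\begin{enumerate}
\item[(a)] A nonadaptive protocol with Clifford unitaries solves tomography up to gauge with
\[
N=O\Big(\frac{d^2}{\eta s^2}\Big(n^2\sqrt K+\frac{\sqrt K}\epsilon+\frac1{\epsilon^2}\Big)\Big)
\]
shots and $\mathrm{poly}(d,N)$ post-processing time.
\item[(b)] If $\eta\le c_0/d$ and $s\le c_0/\sqrt d$, every adaptive protocol needs
\[
N=\Omega\Big(\frac{d^2}{\eta s^2}\Big(\frac{\sqrt{K/n}}\epsilon+\frac1{\epsilon^2}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendices~\ref{app:lower} and~\ref{app:classical}.

\subsection{Origin of the lower bounds}

Fisher-information lower bounds for known measurements bound the contribution of each shot and add the results \cite{NZ}. With an unknown detector, the value of a shot grows as the detector is learned, so such a bound misses the effect.

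We build the detector from a Gaussian matrix and integrate this matrix out. Gaussian integration by parts, as in Price's theorem \cite{Price}, writes the score of the whole record as a sum over pairs of shots. The terms that pair a shot with itself point along the state vector and drop out. The remaining terms form two martingales, whatever the adaptive rule. For pure states, the Fisher information averaged over directions is then at most of order
\[
\min\Big\{\eta N,\ \Lambda\,\frac{(\eta N)^2}{Kd}\Big\}.
\]
Shadows require this quantity to reach order $1/\epsilon^2$, and tomography requires order $d/\epsilon^2$.

\section{Using prior information to remove the overhead}\label{sec:prior}

An efficient detector has a short approximate description. If that description is not much longer than the description of the state, one can try all candidates on the same data.

\begin{theorem}[Two cases without the factor $\sqrt K$]\label{thm:prior}
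Assume Condition~\ref{c1} and $0<\epsilon\le1/10$. Nonadaptive Clifford protocols with unrestricted post-processing time solve
\begin{enumerate}
\item[(a)] pure-state tomography with $O\big(n^2d/(\eta^2\epsilon^2)\big)$ shots, if the detector is promised to be classical;
\item[(b)] tomography up to gauge with $O\big(nd^2\log(d/\eta)/(\eta^2s^2\epsilon^2)\big)$ shots, under Condition~\ref{c2}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:prior}. For $\eta\ge1/\mathrm{poly}(n)$, both bounds are within $\mathrm{poly}(n)$ of the rates for a known detector. Part (a) and Theorem~\ref{thm:pure}(b) separate stochastic readout noise from general quantum noise. Part (b) shows that Theorem~\ref{thm:mixed}(b) needs some restriction on $\eta$.

\section{Discussion}\label{sec:disc}

For pure states, we have determined the cost of working without a calibration, up to constant or $\mathrm{poly}(n)$ factors, in the ranges stated in Theorems~\ref{thm:pure} and~\ref{thm:shadow}. An unknown channel leaves the gauge one-dimensional but changes the exponent of tomography. Classical shadows lose their exponential saving even under stochastic noise. An efficient shadow protocol must therefore assume more than purity of the state and inverse-polynomial efficiency of the detector.

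The lower bounds are worst-case statements. The hard detectors have no known alignment between inputs and outcome labels, so the bounds do not apply to a detector promised to be close to a known one. They also depend on the absence of trusted ancillas.

Several cases remain open. The hard detectors for Theorem~\ref{thm:pure}(b) have rank-one effects and one loss outcome. We have not proved the $d^{3/2}$ lower bound for the lossless detector of the running example. We have not determined the complexity for states of intermediate rank or for $K>d$. Finally, the post-processing in Theorem~\ref{thm:prior} is an exhaustive search, and we do not know whether it can be done in time $\mathrm{poly}(d)$.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

We use three technical lemmas from Appendix~\ref{app:tech}. We condition throughout on the event of Lemma~\ref{lem:weights}, on which
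\begin{equation}\label{eq:w}
\kappa\ge cd^2\eta,\qquad\sum_k\omega_k^2q_k^2\le CK,\qquad\sum_k\omega_k^2q_kb_k\le C\kappa,\qquad\max_k\omega_kq_k\le Cn .
\end{equation}

Call a random matrix a \emph{$(\sigma,\delta)$-estimate} of a unit vector $x$ if it has the form $\theta(g\,xx^\dagger+\Xi)$ with the following properties. The constant $\theta$ is positive and possibly unknown. The real random variable $g$ satisfies $\Pr(g<1/2)\le\delta$. For all unit vectors $u,v$, we have $\E|u^\dagger\Xi v|^2\le\sigma^2$. Lemma~\ref{lem:power} recovers $x$ from such estimates.

\subsection{Variance of a collision matrix}

Let $V$ denote the randomness shared within a batch, if any. Given $V$, the shots are independent and identically distributed. Put $X_j=\E[F\,\one[k=j]\mid V]$. Then
\[
R_V:=\E[\hat R\mid V]=\sum_k\omega_kX_kX_k^\dagger .
\]
Two terms of \eqref{eq:R} are conditionally independent unless they share a shot. Counting the pairs that share one or two shots gives, for every matrix $O$,
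\begin{equation}\label{eq:var}
\E\big|\tr O(\hat R-R_V)\big|^2\le\frac{v_1(O)+v_1(O^\dagger)}m+\frac{v_2(O)}{m^2}.
\end{equation}
Here $(k,F)$ and $(k',F')$ are two shots of a batch, and
\[
v_1(O)=\E\big[\omega_k^2|\tr(OFX_k^\dagger)|^2\big],\qquad
v_2(O)=\E\big[\omega_k^2\one[k=k']\,|\tr(OFF'^\dagger)|^2\big].
\]

\subsection{Proof of Theorem~\ref{thm:mixed}(a)}

Let $D=d^2-1$. By \eqref{eq:schur}, $X_k=\brho\bM_k^T$. Hence $\E\hat R=\theta xx^T$, with $x=\brho/\|\brho\|_2$ and $\theta=\kappa\|\brho\|_2^2$. Take $O=vu^T$ with $u,v$ unit vectors. Lemma~\ref{lem:mom} and \eqref{eq:w} give
\begin{align*}
v_1&=D^2\langle\brho,v\rangle^2\sum_k\omega_k^2\,\E\big[p_k(U)\langle\bM_k,\phi(U)u\rangle^2\big]\le Cd^2\kappa\|\brho\|_2^2,\\
v_2&=D^4\sum_k\omega_k^2\,\E\big[p_k(U)p_k(U')\langle\phi(U')v,\phi(U)u\rangle^2\big]\le CKd^6 .
\end{align*}
In the second line we first averaged over $U$ with $U'$ fixed. Dividing \eqref{eq:var} by $\theta^2$ shows that $\hat R$ is a $(\sigma,0)$-estimate with $g=1$ and
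\[
\sigma^2=C\Big(\frac1{m\eta s^2}+\frac{Kd^2}{(m\eta s^2)^2}\Big).
\]
Such an estimate therefore costs $O\big((d\sqrt K/\sigma+\sigma^{-2})/(\eta s^2)\big)$ shots. Lemma~\ref{lem:power} needs $O(n)$ estimates with $\sigma^2=c/(nd^2)$ and one with $\sigma^2=c\epsilon^2/d^2$. Adding their costs and $m_0$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:pure}(a)}

\emph{The mean.} We first check that the choices \eqref{eq:probe} satisfy
\begin{equation}\label{eq:left}
\E[zW\rho W^\dagger\mid P]=P\brho-\tr(P\brho)I/d .
\end{equation}
The first two choices contribute $\frac14(-2i)\cdot i[P,\rho]=\frac12[P,\brho]$. For $P\ne I$, let $\Pi_\pm=(I\pm P)/2$. Then
\[
\E\,W_\pm XW_\pm^\dagger=\Pi_\pm X\Pi_\pm+\tfrac2d\tr(\Pi_\mp X)\Pi_\mp .
\]
The last two choices contribute the difference of these two channels. This difference annihilates $I$ and sends $\brho$ to $\frac12(P\brho+\brho P)-\tr(P\brho)I/d$. For $P=I$ they contribute $\brho$. This proves \eqref{eq:left}.

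It follows that $\E[z\one[k=j]\mid V,P]=\tr(P\brho V^\dagger\bM_jV)$. Since $\E_P[P\tr(PX)]=X/d$, we obtain
\[
X_k=\brho\,V^\dagger\bM_kV,\qquad R_V=\brho\,V^\dagger QV\brho .
\]

\emph{Fluctuations of $V$.} Put
\[
\theta=\Big(1-\frac2d\Big)\frac\kappa d,\qquad g=\frac d\kappa\,\psi^\dagger V^\dagger QV\psi,
\]
and define $\Xi$ by $\cN(\hat R)=\theta(g\rho+\Xi)$. We have $\E g=1$. Since $Q\succeq0$,
\[
\E g^2=\frac{d^2}{\kappa^2}\cdot\frac{\kappa^2+\tr Q^2}{d(d+1)}\le2 .
\]

Fix any matrix $O$ with $\|O\|_2\le1$. The map $\cN$ satisfies $\tr(O\cN(X))=\tr(\cN(O)X)$. Also $\|\cN(O)\|_2\le1$ and $\|\cN(O)-O\|_2\le1/(d-1)$. Thus
\[
\tr O\big(\cN(R_V)-\theta g\rho\big)=\tr(QVZV^\dagger),\qquad Z=\brho\,\cN(O)\brho-(1-2/d)\rho O\rho .
\]
From $\|\brho-\rho\|=1/d$ we get $\|Z\|_2\le C/d$. From $\brho^2=(1-2/d)\rho+I/d^2$ we get $\cN(\brho^2)=(1-2/d)\rho$, so $\tr Z=0$. We may therefore replace $Q$ by $\bar Q$, and $\|\bar Q\|_2\le\kappa$. The displayed quantity has mean zero, and by Lemma~\ref{lem:mom} its second moment is at most $C\kappa^2/d^4\le C\theta^2/d^2$.

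\emph{Shot noise.} Condition on the Pauli strings and the pairs $(W,z)$, and apply Lemma~\ref{lem:mom} to $V$. We use $|z|\le4$, $\|\brho OP\|_2\le1$ and $\E|\tr(OPP')|^2\le1/d$. This gives
\[
v_1\le Cd^2\sum_k\omega_k^2q_k\frac{b_k}{d^2}\le C\kappa,\qquad
v_2\le Cd^4\cdot\frac1d\sum_k\omega_k^2q_k^2\le CKd^3 .
\]
Apply \eqref{eq:var} to $\cN(O)$ and use $\kappa\ge cd^2\eta$. Altogether, $\E\Xi=0$ and
\[
\E|\tr O\Xi|^2\le C_1\Big(\frac1{d^2}+\frac1{m\eta}+\frac{Kd}{(m\eta)^2}\Big)
\]
for an absolute constant $C_1$.

\emph{The cost.} Average $B$ independent batches, with
\[
B=\Big\lceil\max\Big(\frac4\delta,\frac{3C_1}{Kd\sigma^2}\Big)\Big\rceil,\qquad
m=\Big\lceil\frac{\sqrt{3C_1Kd/B}}{\eta\sigma}\Big\rceil .
\]
After division by $B$, each of the three terms above is at most $\sigma^2/3$. For the first term we use $K\le d$. By Chebyshev's inequality, the averaged $g$ is below $1/2$ with probability at most $\delta$. We obtain a $(\sigma,\delta)$-estimate of $\psi$ that satisfies $\E|\tr O\Xi|^2\le\sigma^2$ whenever $\|O\|_2\le1$. Its cost is
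\begin{equation}\label{eq:cost}
2Bm=O\Big(\frac{\sqrt{Kd/\delta}}{\eta\sigma}+\frac1{\eta\sigma^2}+\frac1\delta\Big).
\end{equation}
Lemma~\ref{lem:power} needs $O(n)$ estimates with $\sigma^2=c/(nd)$ and $\delta=c/n$, each costing $O(nd\sqrt K/\eta)$. It needs one more with $\sigma^2=c\epsilon^2/d$ and $\delta=c$. Adding these costs and $m_0$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:shadow}(a)}\label{app:shadow}

Here we draw the unitaries $V$ from the Haar measure, which changes nothing above. Form a $(c\epsilon,1/100)$-estimate $\theta(g\rho+\Xi)$ from batches with unitaries $V_1,\dots,V_B$. It remains to estimate $\theta g$.

Consider a batch in which both $V$ and $P$ are shared. Use the scalar $F=\sqrt d\,z$ and $m=\lceil\sqrt K/\eta\rceil$, and call the result of \eqref{eq:R} $\hat r$. Then
\[
\E[\hat r\mid V,P]=d\sum_k\omega_k|\tr(\bM_kVP\brho V^\dagger)|^2 .
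\]
By Lemma~\ref{lem:mom} and the triangle inequality, this conditional mean has $L^2$ norm at most $C\kappa/d\le C\theta$. As before, $v_1\le C\kappa$ and $v_2\le CKd^2$. So \eqref{eq:var} gives $\E|\hat r|^2\le C\theta^2$. Averaging over $P$ gives
\[
\E[\hat r\mid V]=\tr R_V=\theta\Big(\frac d\kappa\psi^\dagger V^\dagger QV\psi+\frac1{d-2}\Big).
\]

Average $\lceil(c\epsilon)^{-2}\rceil$ such batches, each with a fresh $P$ and with $V$ drawn uniformly from $V_1,\dots,V_B$. The result is $\theta(g+e)$ with $\E|e|^2\le C(c^2\epsilon^2+d^{-2})$. For small $c$ and large $d$, with probability at least $0.9$ we have
\[
g\ge1/2,\qquad|e|\le\epsilon/8,\qquad|\tr O\Xi|\le\epsilon/8 .
\]
Since $|\tr O\rho|\le1$, the ratio $(g\tr O\rho+\tr O\Xi)/(g+e)$ is then within $\epsilon$ of $\tr O\rho$. We output its real part.

By \eqref{eq:cost}, the total cost including $m_0$ is $O\big(\sqrt{Kd}/(\eta\epsilon)+\sqrt K/(\eta\epsilon^2)\big)$. The first term dominates when $\epsilon\ge d^{-1/2}$. \qed

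\section{Lower bounds for general detectors}\label{app:lower}

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Suppose that a record $T$ has law $P_x$, where $x$ is a unit vector in $\mathbb F^D$. Gradients refer to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $S$ be the gradient of $\log P_x(T)$ along the unit sphere, and put
\[
\cI=\sup_x\E_x\|S\|^2 .
\]
The random seed of a protocol is part of its record. We bound $\cI$ for each fixed seed, which suffices.

\subsection{The information bound}

\begin{lemma}\label{lem:info}
Let $1\le J\le D$ with $D\ge2$, and let $G\in\mathbb F^{J\times D}$ have independent standard normal real coordinates. For $a\in\mathbb F^J$, let $p(\cdot|a)$ be a probability distribution on a fixed finite set. Assume that each $p(k|\cdot)$ is smooth, has bounded derivatives, and is positive almost everywhere. Assume also that the directional derivatives satisfy
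\[
\sum_{k:\,p(k|a)>0}\frac{(\partial_zp(k|a))^2}{p(k|a)}\le\lambda\|z\|^2\qquad\text{for all }a,z\in\mathbb F^J .
\]
The matrix $G$ is drawn once and hidden. A protocol adaptively chooses linear isometries $U_1,\dots,U_N$ of $\mathbb F^D$ and observes $k_t\sim p(\cdot|GU_tx)$. Then
\[
\cI\le C\min\Big\{\lambda NJD,\ \ \min\big(\log D,\sqrt{D/J}\big)\,J\lambda^2N^2\Big\}.
\]
\end{lemma}

\begin{proof}
A record $T=(k_1,\dots,k_N)$ determines all the $U_t$. Put $a_t=GU_tx$ and $L=\prod_tp(k_t|a_t)$, so that $P_x(T)=\E_GL>0$. Let $\xi_t\in\mathbb F^J$ be the gradient of $\log p(k_t|\cdot)$ at $a_t$, with $\xi_t=0$ where $p$ vanishes. At such points $\nabla p$ vanishes too, so always $\nabla_{a_t}L=L\xi_t$.

Let $\E_t$ denote expectation conditional on $G,k_1,\dots,k_{t-1}$. Apply the hypothesis to $z$ and, in the complex case, to $iz$. For any matrix $Z$ determined by the conditioning, we get
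\begin{equation}\label{eq:xi}
\E_t\xi_t=0,\qquad\E_t\|Z\xi_t\|^2\le2\lambda\|Z\|_2^2 .
\end{equation}
The same holds for the complex conjugate $\xi_t^*$. In particular, $\E_t\|\xi_t\|^2\le2\lambda J$.

The gradient of the likelihood in $\mathbb F^D$ is
\begin{equation}\label{eq:score}
\nabla_xP_x(T)=\E_G\Big[L\sum_tU_t^\dagger G^\dagger\xi_t\Big].
\end{equation}
Thus $S$ is the tangential part of $\E[\sum_tU_t^\dagger G^\dagger\xi_t\mid T]$. By Jensen's inequality and orthogonality of martingale increments, $\cI\le2\lambda N\,\E\|G\|_2^2\le4\lambda NJD$. This is the first bound.

\emph{Integration by parts.} Let $\partial=\partial_{\rm Re}-i\partial_{\rm Im}$, or the ordinary derivative in the real case. Then $\E[G_{ij}^*f]=\E[\partial_{G_{ij}}f]$. On functions of $a_1,\dots,a_N$, the chain rule gives $\partial_{G_{ij}}=\sum_u(U_ux)_j\,\partial_{a_{u,i}}$. Take $f=(\nabla_{a_t}L)_i$ and sum over $i$:
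\[
\E_G[L\,G^\dagger\xi_t]=\E_G\Big[L\sum_{u\ne t}(\xi_u^\dagger\xi_t)\,U_ux\Big]+\E_G[\Delta_{a_t}L]\,U_tx .
\]
Here $\Delta$ is the real Laplacian. In \eqref{eq:score}, the last term contributes a real multiple of $x$, which has no tangential part. Split the other terms according to which index is later. Then $S$ is the tangential part of $\E[Y_1+Y_2\mid T]$, where
\[
Y_1=\sum_tU_t^\dagger\Big(\sum_{u<t}U_ux\,\xi_u^\dagger\Big)\xi_t,\qquad
Y_2=\sum_t\Big(\sum_{u<t}U_u^\dagger U_tx\,\xi_u^T\Big)\xi_t^* .
\]
Both are sums of martingale increments, since $U_t$ is chosen before $k_t$ is seen.

In $Y_1$ the inner sum is also a martingale. Two applications of \eqref{eq:xi} give $\E\|Y_1\|^2\le2J\lambda^2N^2$.

In $Y_2$ the inner sum contains $U_t$, which may depend on the earlier outcomes. To control it, define the $DJ\times D$ matrix martingale
\[
H_t=\sum_{u\le t}U_u^\dagger\otimes\xi_u .
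\]
The Hilbert--Schmidt norm of the inner sum is $\|H_{t-1}U_tx\|\le\|H_{t-1}\|$. So $\E\|Y_2\|^2\le2\lambda\sum_{t<N}\E\|H_t\|^2$. It remains to prove
\begin{equation}\label{eq:H}
\E\|H_t\|^2\le C\lambda Jt\,\min\big(\log D,\sqrt{D/J}\big).
\end{equation}

\emph{The bound with $\sqrt{D/J}$.} Write
\[
H_t^\dagger H_t=\sum_{u\le t}\|\xi_u\|^2I+Z+Z^\dagger,\qquad Z=\sum_{u\le t}H_{u-1}^\dagger(U_u^\dagger\otimes\xi_u).
\]
The $u$-th term of $Z$ is a linear function of $\xi_u$, and this linear map has Hilbert--Schmidt norm $\|H_{u-1}\|_2$. Also $\E\|H_u\|_2^2\le2\lambda JDu$. By \eqref{eq:xi}, $\E\|Z\|_2^2\le2\lambda^2JDt^2$. Hence $\E\|H_t\|^2\le2\lambda Jt+3\lambda t\sqrt{JD}$.

\emph{The bound with $\log D$.} For $r\ge2$, the Schatten norms satisfy \cite{BCL}
\[
\|X+Y\|_r^2+\|X-Y\|_r^2\le2\|X\|_r^2+2(r-1)\|Y\|_r^2 .
\]
If $X$ is fixed and $\E Y=0$, Jensen's inequality gives $\E\|X-Y\|_r^2\ge\|X\|_r^2$. Therefore $\E\|X+Y\|_r^2\le\|X\|_r^2+2(r-1)\E\|Y\|_r^2$. Apply this to each increment of $H_t$, using $\|U_u^\dagger\otimes\xi_u\|_r=D^{1/r}\|\xi_u\|$ and $r=2+\log D$. This gives $\E\|H_t\|^2\le C\lambda Jt\log D$ and completes \eqref{eq:H}.
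\end{proof}

\subsection{Information needed for estimation}

The next lemma is a variant of the van Trees inequality \cite{GL} on the sphere.

\begin{lemma}\label{lem:vt}
Let $x$ be uniform on the unit sphere of $\mathbb F^D$, with $D\ge8$, and let $\epsilon\le1/10$. If some estimator has $\dist(\hat x,x)\le\epsilon$ with probability at least $1/2$, then $\cI\ge cD^2/\epsilon^2$.
\end{lemma}

\begin{proof}
Let $D'$ be the real dimension of $\mathbb F^D$. For a fixed record, put $r(x)=\dist(\hat x,x)^2$ and $h=\sqrt{\epsilon^2+r}$. The function $r$ is the quadratic form of a projection of real rank at least $D'-2$. So, on the sphere,
\[
\|\nabla r\|^2=4r(1-r),\qquad\Delta r\ge2(D'-2)-2D'r .
\]
It follows that $\|\nabla h\|\le1$ and
\[
\Delta h=\frac{\Delta r}{2h}-\frac{r(1-r)}{h^3}\ge\frac{D'-3}h-D' .
\]
Integration by parts in $x$ gives $\E\Delta h=-\E\operatorname{Re}\langle\nabla h,S\rangle\le\sqrt\cI$. The hypothesis gives $\E[1/h]\ge1/(2\sqrt2\,\epsilon)$. Hence $\sqrt\cI\ge(D'-3)/(2\sqrt2\,\epsilon)-D'\ge D'/(10\epsilon)$.
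\end{proof}

We also need a smooth cutoff. On any Euclidean space, take the nearest-point projection onto the ball of radius $0.6$. Convolve it with a smooth symmetric probability density supported in the ball of radius $0.1$. The resulting map $\Gamma$ is smooth and $1$-Lipschitz, and it has bounded derivatives. It satisfies $\|\Gamma\|\le0.6$, and $\Gamma(y)=y$ for $\|y\|\le1/2$.

\subsection{Proofs of Theorems~\ref{thm:pure}(b) and~\ref{thm:shadow}(b)}

Take $\mathbb F=\mathbb C$, $D=d$, $J=K-1$ and $\nu=4\eta/K$. Let $G_k$ be the rows of $G$, and define
\[
M_k=\nu\,G_k^\dagger G_k\quad(k\le J),\qquad M_K=I-\nu\,G^\dagger G .
\]
With probability at least $0.99$, we have $\|G\|\le C\sqrt d$ and $\|G\|_2^2\ge Jd$ \cite{Ver}. On this event $\nu\|G\|^2\le1/4$, because $\eta\le c_0K/d$. So $M$ is a POVM. A rank-one effect has $b_k/q_k=(d-1)\tr M_k$, and therefore
\[
\eta(M)\ge\frac{d-1}{d^2}\,\nu Jd\ge\eta .
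\]

For every $G$, define a surrogate experiment by
\[
y=\Gamma(\sqrt\nu\,a),\qquad p(k|a)=|y_k|^2\quad(k\le J),\qquad p(K|a)=1-\|y\|^2 .
\]
On the event above, $p(\cdot|GU\psi)$ is the true outcome law for all $U$ and $\psi$. A correct protocol thus succeeds in the surrogate with probability at least $0.66$, for every $\psi$ and every $O$.

If $a$ moves with velocity $z$, then $\|\dot y\|^2\le\nu\|z\|^2$ and
\[
\sum_k\frac{\dot p_k^2}{p_k}\le4\|\dot y\|^2+\frac{4\|y\|^2\|\dot y\|^2}{1-\|y\|^2}\le8\nu\|z\|^2 .
\]
Lemma~\ref{lem:info} applies with $\lambda=32\eta/K$ and gives
\begin{equation}\label{eq:law}
\cI\le C\min\big\{\eta Nd,\ \Lambda(\eta N)^2/K\big\}.
\end{equation}
For tomography, Lemma~\ref{lem:vt} requires $\cI\ge cd^2/\epsilon^2$. Comparing this with both terms of \eqref{eq:law} proves Theorem~\ref{thm:pure}(b).

For shadows, let $(x,v)$ be a uniformly random orthonormal pair in $\mathbb C^d$. Put $x_\alpha=x\cos\alpha+v\sin\alpha$, and let $O$ be the projector onto $(x+v)/\sqrt2$. Its expectation in the state $x_\alpha$ is $(1+\sin2\alpha)/2$. The values at $\alpha=0$ and $\alpha=3\epsilon$ differ by more than $2\epsilon$. So $P_{x_0}$ and $P_{x_{3\epsilon}}$ have total variation distance at least $0.3$.

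For each $\alpha$, given $x_\alpha$, the velocity $\dot x_\alpha$ is a uniform unit vector in a real space of dimension $2d-2$. Total variation distance is at most $\|\sqrt P-\sqrt{P'}\|_{L^2}$. By the Cauchy--Schwarz inequality,
\[
0.09\le\E\big\|\sqrt{P_{x_{3\epsilon}}}-\sqrt{P_{x_0}}\big\|_{L^2}^2
\le3\epsilon\int_0^{3\epsilon}\frac14\,\E\big(\operatorname{Re}\langle S,\dot x_\alpha\rangle\big)^2\,d\alpha
\le\frac{9\epsilon^2\,\cI}{8(d-1)} .
\]
Thus $\cI\ge cd/\epsilon^2$, and \eqref{eq:law} proves Theorem~\ref{thm:shadow}(b). \qed

\subsection{Proof of Theorem~\ref{thm:mixed}(b)}

Take $\mathbb F=\mathbb R$ and $D=d^2-1$, and identify $\mathbb R^D$ with the traceless Hermitian operators. Let $J=\lfloor K/2\rfloor$ and $\gamma=\sqrt{2\eta}$. Let $x$ be a uniform unit vector, and let $G_j$ be the rows of $G$. Define
\[
\rho=\frac Id+sx,\qquad M_{j,\pm}=\frac{I\pm\gamma G_j}{2J},
\]
adding a zero effect if $K$ is odd.

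A standard Gaussian traceless Hermitian operator has operator norm at most $C\sqrt d$ and squared Hilbert--Schmidt norm at least $d^2/2$, except with probability $e^{-cd}$ \cite{Ver}. With probability at least $0.99$, these bounds hold for all $G_j$, and the operator norm of $x$ is at most $C/\sqrt d$. For small $c_0$, on this event $\rho$ is a state and each $\gamma G_j$ has operator norm at most $1/2$. Moreover $\eta(M)\ge\gamma^2/2=\eta$.

On the same event, the outcome law for a unitary $U$ is $p(\cdot|G\phi(U)x)$, where
\[
p(j,\pm|a)=\frac{1\pm\Gamma(\gamma sa_j)}{2J}.
\]
Indeed, $\gamma sa_j=\gamma\tr(G_jU\rho U^\dagger)$ lies in $[-1/2,1/2]$. This family satisfies the hypothesis of Lemma~\ref{lem:info} with $\lambda=2\gamma^2s^2/J$. Lemmas~\ref{lem:info} and~\ref{lem:vt} give
\[
\frac{cd^4}{\epsilon^2}\le\cI\le C\min\big\{\eta s^2Nd^2,\ n(\eta s^2N)^2/K\big\},
\]
which is the claim. \qed

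\section{Stochastic readout noise: proof of Theorem~\ref{thm:shadow}(c)}\label{app:classical}

Suppose that a protocol succeeds with $N\le c_1d/n^2$ shots, where $c_1$ is a small constant.

\paragraph{The detectors.}
Draw $j_1,\dots,j_{d-1}$ independently and uniformly from $\{1,\dots,d\}$. Put
\[
A_{kj}=\frac1{4n}\Big(\frac1d+\one[j=j_k]\Big)\quad(k<d),\qquad A_{dj}=1-\sum_{k<d}A_{kj}.
\]
Except with probability at most $d/n!=o(1)$, no value is drawn more than $n$ times. Then $A_{dj}\ge1/2$, so $A$ is stochastic. Each $k<d$ has $b_k/q_k=(d-1)/(8n)$, so the efficiency is at least $1/(10n)$.

\paragraph{A Poisson surrogate.}
For $a\in\mathbb C$, let $f(a)=1+12n\,|\Gamma(a/\sqrt{12n})|^2$. Then $1\le f\le5n$ and $|\nabla f|\le f$. Also $f(a)=1+|a|^2$ when $|a|^2\le3n$. In the surrogate, the query $U_t$ returns independent counts
\[
X_{tk}\sim\mathrm{Poisson}\big(r_t(j_k)\big)\quad(k<d),\qquad r_t(j)=\frac2d\,f\big(\sqrt d\,(U_t\psi)_j\big).
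\]
We convert the counts into one outcome for the protocol. If $X=\sum_kX_{tk}\le8n$, report each $k<d$ with probability $X_{tk}/(8n)$. In all other cases report $d$. The record $T$ contains all counts and all random seeds.

Call a query \emph{flat} if $d|(U_t\psi)_j|^2\le3n$ for all $j$. For a flat query and a matrix $A$ as above, $r_t(j_k)=8n\,p_k(U_t)$, and $X$ is Poisson with mean at most $4n$. The reported outcome then differs from the true one, in total variation, by
\[
\frac{\E[X\one[X>8n]]}{8n}\le\Pr(X\ge8n)\le(e/4)^{4n}\le d^{-2}.
\]

\paragraph{Information in the surrogate.}
The likelihood factors as
\[
P_\psi(T)=\prod_{k<d}Z_{k,N},\qquad Z_{k,t}=\frac1d\sum_j\prod_{u\le t}\frac{e^{-r_u(j)}r_u(j)^{X_{uk}}}{X_{uk}!}.
\]
Given $\psi$ and the earlier record, the counts $X_{tk}$ are independent over $k$, with laws $Z_{k,t}/Z_{k,t-1}$. So the vectors $\nabla\log(Z_{k,t}/Z_{k,t-1})$ are mutually orthogonal in $L^2$. With $S_k=\nabla\log Z_{k,N}$, this gives $\E\|S\|^2=\sum_k\E\|S_k\|^2$.

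Let $\pi_k$ be the posterior law of $j_k$ given $\psi$ and $T$. Then $S_k$ is the tangential part of
\[
\sum_t\sum_j\pi_k(j)\Big(\frac{X_{tk}}{r_t(j)}-1\Big)\nabla r_t(j),
\]
with the gradients taken in $\mathbb C^d$. The vector $\nabla r_t(j)$ is a multiple of $U_t^\dagger|j\rangle$ and has norm at most $\sqrt d\,r_t(j)$. For fixed $t$ these vectors are orthogonal. Put $Y_k=\sum_tX_{tk}$ and $\mu=10nN/d$. Since $2/d\le r_t(j)\le10n/d$, we have
\[
\|S_k\|\le\sqrt d\,\|\pi_k\|\,(Y_k+\mu),\qquad d\|\pi_k\|^2\le d\max_j\pi_k(j)\le(5n)^{Y_k}e^\mu .
\]

The variable $Y_k$ is stochastically dominated by $Y\sim\mathrm{Poisson}(\mu)$. Put $\beta=5n\mu\le50c_1\le1$. Then
\[
\E\|S_k\|^2\le e^\mu\,\E\big[(5n)^Y(Y+\mu)^2\big]=e^\beta\big(\beta+(\beta+\mu)^2\big)\le5e\beta .
\]
Hence $\cI\le Cc_1d$.

\paragraph{Conclusion.}
Let $\psi,\psi'$ be independent uniform states, and let $T\sim P_\psi$. The Laplacian on the unit sphere of $\mathbb C^d$ has spectral gap $2d-1$. The Poincar\'e inequality, applied to each function $\psi\mapsto\sqrt{P_\psi(T)}$, gives
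\[
\E\big\|\sqrt{P_\psi}-\sqrt{P_{\psi'}}\big\|_{L^2}^2\le\frac{\cI}{2(2d-1)} .
\]
For small $c_1$, the laws of $(\psi,T)$ and $(\psi',T)$ are therefore within $0.01$ in total variation.

The queries are functions of $T$, so each $U_t\psi'$ is uniform. The probability that some query is not flat for $\psi'$ is at most $Nd(1-3n/d)^{d-1}=o(1)$. Hence all queries are flat for $\psi$, except with probability $0.01+o(1)$. Coupling the true and reported outcomes shot by shot, we can make them all agree except with probability $0.01+o(1)$.

In the surrogate, the estimate for $O=\psi\psi^\dagger$ is thus at least $0.9$ with probability at least $0.64$. The overlap $|\langle\psi,\psi'\rangle|^2$ is at most $0.1$ with probability $1-o(1)$. So the estimate for $O=\psi'\psi'^\dagger$ is at most $0.2$ with probability at least $0.64$. These two statements contradict the closeness of $(\psi,T)$ and $(\psi',T)$. \qed

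\section{Proof of Theorem~\ref{thm:prior}}\label{app:prior}

Run Step 1 and assume \eqref{eq:w}. For tuples of Hermitian operators, put $\langle Y,Y'\rangle_\omega=\sum_k\omega_k\tr(Y_kY'_k)$. Then $\|\bM\|_\omega^2=\kappa$.

\paragraph{A list of candidate detectors.}
We use Maurey's sampling argument \cite{Pis}. Write spectral decompositions $M_k=\sum_j\mu_{kj}w_{kj}w_{kj}^\dagger$, in the computational basis if the detector is classical. Draw $\ell$ independent pairs $(k_i,w_i)$, where $(k,w_{kj})$ has probability $\mu_{kj}/d$. Set
\[
Y_k=\frac d\ell\sum_{i:\,k_i=k}w_iw_i^\dagger .
\]
Then $\E Y=M$. By \eqref{eq:w} and the Cauchy--Schwarz inequality,
\[
\E\|Y-M\|_\omega^2\le\frac{d^2}\ell\sum_k\omega_kq_k\le\frac{CKd^2}\ell .
\]
With $\ell=\lceil CK/\eta\rceil$, some realization has $\|Y-M\|_\omega\le\sqrt\kappa/4$.

In case (a) there are at most $(Kd)^\ell$ tuples of this form. In case (b), round each $w_i$ to a fixed net of mesh $c\eta/d$. Since $\omega_k\le4K/\eta$, this moves $Y$ by at most $\sqrt\kappa/4$. Take the traceless parts of all such tuples, discard zero, and normalize in $\|\cdot\|_\omega$. We obtain a list $\mathcal Y$, computable from $\omega$, with
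\[
\log|\mathcal Y|\le CnK/\eta\ \text{ in (a)},\qquad\log|\mathcal Y|\le C(Kd/\eta)\log(d/\eta)\ \text{ in (b)}.
\]
It contains a tuple $Y^\circ$ with $\langle Y^\circ,\bM\rangle_\omega\ge\sqrt\kappa/2$.

\paragraph{Estimation.}
Take shots with independent uniform Clifford unitaries. For $Y\in\mathcal Y$ and Hermitian $O$ with $\|O\|_2\le1$, a shot $(U,k)$ gives
\[
\zeta=\frac{d^2-1}d\,\omega_k\tr(Y_kUOU^\dagger).
\]
By \eqref{eq:schur}, $\E\zeta=\gamma_Y\tr(O\brho)$ with $\gamma_Y=\langle Y,\bM\rangle_\omega/d$. In particular $\gamma_{Y^\circ}\ge c\sqrt\eta$. By Lemma~\ref{lem:mom}, $\E\zeta^2\le C\max_k\omega_kq_k\le Cn$.

In (a), let $\mathcal O$ be the set of projectors onto a $1/4$-net of unit vectors. In (b), let it be a $1/2$-net of traceless Hermitian unit vectors. Then $\log|\mathcal O|$ is $O(d)$ and $O(d^2)$, respectively. With
\[
N=Cn\alpha^{-2}\log(|\mathcal Y||\mathcal O|)
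\]
shots, medians of means estimate all the numbers $\gamma_Y\tr(O\brho)$ within $\alpha$, with probability at least $0.99$.

Find a state $\rho'\ne I/d$, pure in case (a), and real numbers $\gamma'_Y$ that reproduce all these estimates within $\alpha$. The true values show that they exist. Put $Z=\gamma_{Y^\circ}\brho-\gamma'_{Y^\circ}\bar\rho'$. In (b), the net gives $\|Z\|_2\le4\alpha$. In (a), it gives $\|Z\|\le4\alpha$. There $Z$ is the traceless part of an operator of rank at most two, so $\|Z\|_2\le2\|Z\|$.

In both cases, the normalized traceless parts of $\rho$ and $\rho'$ have $\dist$ at most $C\alpha/(\sqrt\eta\,\|\brho\|_2)$. For pure states at trace distance $\tau$, these two unit vectors have inner product $1-\tau^2d/(d-1)$, so their $\dist$ is at least $\tau/2$. Take $\alpha=c\epsilon\sqrt\eta$ in (a) and $\alpha=c\epsilon s\sqrt\eta$ in (b). This proves the theorem. \qed

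If $M$ is known, take $\omega_k=1/q_k$ and the single tuple $Y=\bM/\|\bM\|_\omega$. Then $\gamma_Y=\sqrt{\eta(M)}$ is known and $\E\zeta^2\le C$. This is the estimator of Ref.~\cite{HKP} adapted to $M$, and it gives the three comparison rates in Sec.~\ref{sec:alg}.

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Moments]\label{lem:mom}
Let $V$ be Haar random, let $Y$ be traceless, and let $Z$ be any operator. Put $h=\tr(YVZV^\dagger)$. For states $\varrho,\varrho'$, put $p=\tr(M_kV\varrho V^\dagger)$ and $p'=\tr(M_kV\varrho'V^\dagger)$. Then
\[
\|h\|_{L^2}\le\|h\|_{L^4}\le\frac{C\|Y\|_2\|Z\|_2}d,\qquad
\E[pp']\le Cq_k^2,\qquad
\E[p|h|^2]\le\frac{Cq_k\|Y\|_2^2\|Z\|_2^2}{d^2}.
\]
The bounds on $\|h\|_{L^2}$, $\E[pp']$ and $\E[p|h|^2]$ also hold for a uniform Clifford $V$.
\end{lemma}

\begin{proof}
We may replace $Z$ by $\bar Z$. By the triangle inequality, we may assume that $Y$ and $Z$ are Hermitian. The Weingarten formula \cite{CS} gives
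\[
\E h^4=\sum_{\pi,\pi'\in S_4}\mathrm{Wg}(\pi^{-1}\pi')\,t_\pi(Y)\,t_{\pi'}(Z),\qquad|\mathrm{Wg}|\le Cd^{-4}.
\]
Here $t_\pi(Y)$ is the product of $\tr Y^j$ over the cycle lengths $j$ of $\pi$. It vanishes if $\pi$ has a fixed point. Otherwise its absolute value is at most $\|Y\|_2^4$. This proves the $L^4$ bound.

Applying that bound with $Y=\bM_k$ gives $\|p\|_{L^4}\le q_k+C\sqrt{b_k}/d\le Cq_k$. The other two bounds follow from the Cauchy--Schwarz inequality. The quantities in the last sentence of the lemma have degree at most three in $V$ and in $V^\dagger$, and the Clifford group is a unitary $3$-design \cite{Zhu}.
\end{proof}

\begin{lemma}[Weights]\label{lem:weights}
Under Condition~\ref{c1}, the weights of Step 1 satisfy \eqref{eq:w} with probability at least $0.98$.
\end{lemma}

\begin{proof}
Since $n_k$ is binomial,
\[
\E\frac1{(n_k+1)(n_k+2)}\le\frac1{(m_0+1)(m_0+2)q_k^2}.
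\]
Hence $\E\omega_k^2\le2/q_k^2$. Also $\E\omega_k^{-1}\le q_k+1/m_0$.

Call $k$ \emph{heavy} if $q_k\ge1/m_0$. Since $b_k/q_k\le d^2q_k$, the other outcomes contribute at most $d^2K/m_0\le d^2\eta/2$ to $\sum_kb_k/q_k$. So $\Sigma=\sum_{\rm heavy}b_k/q_k\ge d^2\eta(M)/2$. By Markov's inequality, with probability at least $0.99$,
\[
\sum_k\omega_k^2q_k^2\le CK,\qquad\sum_k\omega_k^2q_kb_k\le C\Sigma,\qquad\sum_{\rm heavy}\frac{b_k}{q_k^2\omega_k}\le C\Sigma .
\]
The last bound and the Cauchy--Schwarz inequality give $\Sigma^2\le C\kappa\Sigma$, so $\kappa\ge c\Sigma$. This proves the first three bounds of \eqref{eq:w}.

For the fourth, if $m_0q_k\le Cn$ then $\omega_kq_k\le Cn+1$. For all other $k$, Chernoff's bound and a union bound give $n_k\ge m_0q_k/2$ with probability at least $0.99$. Then $\omega_kq_k\le4$.
\end{proof}

\begin{lemma}[Power method]\label{lem:power}
Let $x$ be a unit vector in $\mathbb F^D$, with $D\ge2$, and let $\ell=\lceil C\log D\rceil$. Take $\ell$ independent $(\sigma,\delta)$-estimates of $x$ with $\sigma^2=c/(D\ell)$ and $\delta=c/\ell$. Take one more independent estimate with $\sigma^2=c\epsilon^2/D$ and $\delta=c$, where $0<\epsilon\le1$. Multiply a uniform unit vector by these matrices in turn, normalizing each time. With probability at least $0.9$, the result has $\dist$ at most $\epsilon$ from $x$.
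\end{lemma}

\begin{proof}
Let $u_j$ be the iterates and put $\alpha_j=|\langle x,u_j\rangle|$. With probability at least $0.99$, $\alpha_0\ge c_2/\sqrt D$ for a small absolute constant $c_2$.

Each $u_j$ is independent of the next matrix. Hence $\E|x^\dagger\Xi u_j|^2\le\sigma^2$ and $\E\|\Xi u_j\|^2\le D\sigma^2$. For small $c$, Markov's inequality and a union bound show that, with probability at least $0.99$, all of the first $\ell$ rounds have
\[
g\ge\frac12,\qquad|x^\dagger\Xi u_j|\le\frac{c_2}{4\sqrt D},\qquad\|\Xi u_j\|\le\frac1{16}.
\]
Suppose that $\alpha_j\ge c_2/\sqrt D$. The vector $(gxx^\dagger+\Xi)u_j$ then has a component of size at least $\alpha_j/4$ along $x$, and at most $1/16$ orthogonal to $x$. So
\[
\alpha_{j+1}\ge\frac{4\alpha_j}{\sqrt{1+16\alpha_j^2}}\ge\min(2\alpha_j,1/2).
\]
By induction, $\alpha_\ell\ge1/2$.

In the last round, with probability at least $0.99$, we have $g\ge1/2$ and $\|\Xi u_\ell\|\le\epsilon/8$. The final $\dist$ is then at most $(\epsilon/8)/(1/4-1/8)=\epsilon$.
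\end{proof}

\end{document}
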